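# Exact Credit Attribution at the Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner attributes credit exactly if every example it leaves uncredited could have been omitted without affecting its output. The main theorem of Livni, Moran, Nissim and Pabbaraju states that a class of VC dimension $d$ can be learned in this way, with error $\alpha$ and confidence $1-\beta$, from $n=O((d\log(d/\alpha)+d\log(1/\beta))/\alpha)$ examples while crediting $O(d\log n)$ of them.

We give a deterministic learner with the optimal sample complexity $O((d+\log(1/\beta))/\alpha)$. At constant confidence it credits $O(d\log(1/\alpha))$ examples, however large the sample is. We extend the theory to agnostic learning, where the optimal sample complexity is again attainable and $\widetilde\Theta(d/\alpha)$ credits are necessary and sufficient. Finally, we show that in the realizable case a power of $\log(1/\alpha)$ is unavoidable unless the number of credits is exponential in $d$.

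## 1 Introduction

A model built from other people's work should come with a list of the works on which it depends. The list is useful only if it is short, and it can be trusted only if the works left off it made no difference. Livni, Moran, Nissim and Pabbaraju [1] formalized this as *counterfactual credit attribution*. Their definition has two slack parameters $\varepsilon,\delta$, as in differential privacy. Their main theorem concerns the strictest case, $\varepsilon=\delta=0$, which we call *exact*.

Exact attribution has two possible costs: additional data, and a long list of credits. An optimal PAC learner avoids the first by crediting all of its roughly $d/\alpha$ examples. The learner of [1] has a logarithmic list, but its sample complexity bound is not optimal. We show that optimal sample complexity and a logarithmic list can be achieved together. We then determine, up to a logarithmic factor, how long the list must be when labels are noisy, and prove that it must grow with the accuracy, up to a size exponential in $d$, even when they are not.

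## 2 Definitions and Examples

Let $\mathcal Z=\mathcal X\times\{0,1\}$. A mechanism maps a sequence $S\in\mathcal Z^n$, of any length, to a hypothesis $h$ and a credited subsequence. We identify the subsequence with its set of positions $R\subseteq[n]$, so repeated examples are credited separately. Positions keep their names when others are deleted. We write $P_S$ for the law of $(h,R)$, and $S|T$ for the restriction of $S$ to $T\subseteq[n]$.

**Definition 1 (Exact credit attribution [1]).** A mechanism is an *exact CCA* if, for every $S$ and every $i$ with $P_S(i\in R)<1$, the law $P_S$ conditioned on $i\notin R$ equals $P_{S|[n]\setminus\{i\}}$.

Deleting positions one at a time gives, for all $I\subseteq T\subseteq[n]$ and every set $F$ of hypotheses,
$$P_S(R=I,\ h\in F)=P_S(R\subseteq T)\cdot P_{S|T}(R=I,\ h\in F).\tag{1}$$

**Example 1 (Search rules).** A *search* returns the first example satisfying a condition, or reports that there is none. The condition may refer to the example's value and to its order relative to previously returned examples. Consider a deterministic algorithm that reads its input only through searches and credits everything they return. Deleting an uncredited example changes no answer, so the algorithm is an exact CCA. This remains true if crediting a value is taken to credit all its copies.

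**Example 2 (Conditioned sampling).** Draw $k$ independent uniform positions, conditioned on their examples being consistent with some member of a class $\mathcal H$. Credit them, and output such a member, chosen from these examples alone. If no consistent tuple exists, credit nothing and output a fixed member. The tuple is uniform over the consistent tuples, and given $i\notin R$ it is uniform over those avoiding $i$. So this is also an exact CCA.

Stable compression schemes [2] are exact CCAs as well, and schemes of size $O(d)$ would give optimal sample complexity. Hanneke and Shaeiri [3] closed this route with an $\Omega(d^2)$ lower bound. Schemes whose size depends only on $d$ were constructed in [4, 5], without a stability guarantee. Stable compression at finite Littlestone dimension is studied in [6], and attribution for autoregressive models in [7].

## 3 Main Theorems

> **Guiding Question.** Does exact attribution require more data than ordinary learning? How many examples must be credited?

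Throughout, $\mathcal H$ has VC dimension $1\le d<\infty$, and $\alpha,\beta\in(0,1/2]$.

**Theorem 1 (Exact Attribution Needs No Additional Data).** There is a deterministic exact CCA that credits at most
$$k=O\Big(d\log\tfrac1\alpha+\log\tfrac1\beta\cdot\sqrt{\log\tfrac1\alpha}\Big)$$
examples on every input and has the following guarantee. For every realizable distribution and every
$$n\ge C\,\frac{d+\log(1/\beta)}{\alpha},$$
its output on $n$ independent examples has error at most $\alpha$ with probability at least $1-\beta$. Here $C$ is an absolute constant.

This sample complexity is optimal even for unconstrained learners of nontrivial classes [8]. Compared with [1, Theorem 1], it removes the factor $\log(d/\alpha)$ from the first term and the factor $d$ from the second. For constant $\beta$, the number of credits also drops from $O(d\log(d/\alpha))$ to $O(d\log(1/\alpha))$. For extremely small $\beta$ we claim only the improvement in sample complexity.

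The proof in [1] uses the randomized boosting scheme of [9], and ours does not. Sampling from boosting weights is delicate under Definition 1, because conditioning on a later round can change the law of earlier rounds. We build a booster from searches instead. As in boosting by filtering [10], it looks further into the sample for examples on which it has been doing badly.

We next allow arbitrary label noise. An *agnostic* learner must have error at most $\alpha$ above the best in $\mathcal H$, with probability at least $1-\beta$, under every distribution.

**Theorem 2 (Agnostic Learning with Exact Attribution).**

1. There is an exact CCA with outputs in $\mathcal H$ that learns agnostically from any $n\ge C(d+\log(1/\beta))/\alpha^2$ examples and credits $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ of them.
2. If $\alpha,\beta<1/8$, every exact CCA that learns $\mathcal H$ agnostically, at any sample size, credits at least $d/(64\alpha)$ examples on some input.

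Livni et al. asked whether the logarithm in the realizable bound can be removed. Our last theorem shows that, for exact attribution, it cannot be replaced even by a polynomial in $d$ and $\log\log(1/\alpha)$.

**Theorem 3 (A Power of the Logarithm Is Necessary).** For every $k\ge2$ there is $K=O(k^2\log k)$ with the following property. No exact CCA crediting at most $k$ examples learns the decision stumps $x\mapsto\mathbf 1[x_j\le\theta]$ on $\mathbb N^K$ with $\alpha=\exp(-Ck^{10})$ and $\beta=1/3$, at any sample size.

These stumps have VC dimension $O(\log k)$, since they induce at most $K(s+1)$ labelings on $s$ points. So the worst-case number of credits is
$$\Omega\big(\min\{2^{cd},\ \log^{1/10}(1/\alpha)\}\big)$$
for an absolute $c>0$. The learner may be randomized, improper, inconsistent with its sample, and sensitive to the order of its input.

## 4 Technical Background and Proofs

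We assume a standard Borel domain and the usual measurability conditions. The letters $C,c$ denote absolute constants that may change between occurrences. Let $\mathrm{err}(h)=\{(x,y):h(x)\ne y\}$. These sets have VC dimension $d$ as $h$ ranges over $\mathcal H$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Nets).** Let $\Pi$ be a Poisson process on $\mathcal Z$ with finite intensity $\nu$. Let $\gamma\in(0,1/2]$ and $x\ge0$. With probability at least $1-e^{-x}$, every $h\in\mathcal H$ that is correct on $\Pi$ satisfies
$$\nu(\mathrm{err}(h))\le\gamma\,\nu(\mathcal Z)+C(d\ln(1/\gamma)+x).$$

**Lemma 2 (Three independent votes).** Let $D$ be a distribution and $\Pi$ a Poisson process with intensity $ND$. Let $E\subseteq\mathcal Z$ be a random set, jointly distributed with $\Pi$. Suppose that whenever $E\neq\emptyset$, some average $f$ of indicators $\mathbf 1_{\mathrm{err}(h)}$, $h\in\mathcal H$, satisfies $f\le1/3$ on $\Pi$ and $f\ge1/2$ on $E$. Then, for independent copies $E_1,E_2,E_3$ and every integer $r\ge d$,
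$$\Pr\big[D(E_1\cap E_2\cap E_3)>Cr/N\big]\le12e^{-r}.$$

Removing a logarithm by a majority of a few independent learners is an idea of Aden-Ali et al. [11]. Høgsgaard, Larsen and Mathiasen [12] used five boosted classifiers to obtain optimal expected error. Lemma 2 is a high-probability form of that argument. We also recall a 2026 preprint of Rawal and Zhivotovskiy on the high-probability bound for three consistent classifiers, and we do not claim the moment method as new.

Both lower bounds use the following consequence of (1).

**Lemma 3 (Changing the distribution).** Let $D,D'$ be finitely supported. The total variation distance between the outputs of an exact CCA on $D^n$ and on $D'^n$ is at most
$$\mathbb E_D\sum_{i\in R}\Big(1-\frac{D'(S_i)}{D(S_i)}\Big)_++\mathbb E_{D'}\sum_{i\in R}\Big(1-\frac{D(S_i)}{D'(S_i)}\Big)_+ .$$

*Proof.* Couple $S\sim D^n$ and $S'\sim D'^n$ maximally at each position, and let $T$ be the set of agreeing positions. By (1), the output on $S$ is within distance $P_S(R\not\subseteq T)$ of the output on $S|T=S'|T$. The same holds for $S'$. Given $S$, position $i$ lies outside $T$ with probability $(1-D'(S_i)/D(S_i))_+$. A union bound finishes the proof. ∎

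### 4.1 Upper Bound: boosting by searches

Fix an integer $r\ge d$. With sufficiently large absolute constants $C_0,C_1$, set
$$n_0=C_1r/\alpha,\qquad J=\lceil\log_2(n_0/r)\rceil,\qquad m=\lceil100C_0(d+r/\sqrt t)\rceil,$$
where $t$ is the least power of $4$ with $t\ge6400J$.

For now, suppose each example carries an independent random *tag*, which is seen only when the example is found. We will later extract the tags from the data. A tag consists of a uniform *color* in $\{1,\dots,8\}$ and an independent *type*. The type is "marker" with probability $1/2$, and "level $b$" with probability $2^{-b-2}$ for $b\ge0$.

**The booster.** Fix a color. Found examples of other colors are ignored, and "marker" and "level" refer to this color only. Place the examples at increasing positive times. For each $z\in\mathcal Z$, maintain a *frontier* $e(z)$ and an *anchor* $a(z)$, both initially $0$. A *level-$b$ epoch* is a set of rounds of the form $\{j4^b+1,\dots,(j+1)4^b\}$. In round $s=1,\dots,t$:

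1. **Sweep.** Move a time $p$ from left to right. The pair $(z,p)$ is *scanned* if $p>e(z)$ and fewer than $m$ of the markers found so far lie in $(a(z),p)$. An example is *found* when its value and time are scanned. Stop at the end of the input, or as soon as this sweep has found $m$ markers. Then move each $e(z)$ to the last time at which $z$ was scanned, if there is one.
2. **Train.** A level-$b$ example is *released* after the last sweep of the level-$b$ epoch in which it was found. By a fixed rule, choose $g_s\in\mathcal H$ correct on all released examples, or a default if none exists.
3. **Advance.** Put $W_s(z)=\sum_{i\le s}(\mathbf 1[z\in\mathrm{err}(g_i)]-1/4)$, with $W_0=0$. Call $s$ a *record* for $z$ if $W_s(z)\ge\max_{0\le i<s}W_i(z)$. In that case set $a(z)=e(z)$.

The output is the majority vote of $g_1,\dots,g_t$.

Every frontier and anchor is a marker or an end of the input. Hence the sweeps can be carried out by searches, and the numerical times play no role. After each sweep, the set scanned so far is exactly $\{(z,p):0<p\le e(z)\}$. No pair is scanned twice.

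Markers are needed because a search rule cannot count the examples it skips. Delayed release keeps some examples independent of the region from which they were collected.

**Lemma 4 (Margins).** Let $D$ be realizable. Run the booster on a tagged Poisson process with intensity $D\times\mathrm{Leb}$ on a time interval of length at least $n_0$. With probability at least $1-4e^{-r}$, each level-$0$ example with time at most $n_0$ is misclassified by at most $t/3$ of $g_1,\dots,g_t$.

*Proof.* We use *area* for $D\times\mathrm{Leb}$ measure within $\mathcal Z\times(0,n_0]$. Let $A$ be the total scanned area, and let $N_*$ be the number of markers found in it. Markers have intensity $1/16$, and level $b$ has intensity $2^{-b-5}$. The first three steps show that $N_*\le mt/50$.

*Step 1: little scanned area is followed by a record.* Call a pair $(z,p)$ scanned in round $s$ *refuted* if some round $u\ge s$ is a record for $z$. Let $X$ be the refuted area. Let $\nu_s$ be the measure on $\mathcal Z$ obtained by projecting the area scanned in round $s$.

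For a refuted pair we have $W_u(z)\ge W_{s-1}(z)$, so at least a quarter of $g_s,\dots,g_u$ err on $z$. Therefore
$$X\le\sum_{s\le i\le t}\frac{4\,\nu_s(\mathrm{err}(g_i))}{i-s+1}.$$

For a level-$b$ epoch $I$, put $\nu_I=\sum_{s\in I}\nu_s$. Let $\Delta_I$ be the supremum of $\nu_I(\mathrm{err}(h))$ over those $h\in\mathcal H$ that are correct on the level-$b$ examples found during $I$.

If $4^b\le i-s+1<4^{b+1}$, the level-$b$ epoch containing $s$ ends by round $i$, so $g_i$ is such an $h$. Each level-$b$ epoch arises in this way for at most $4^{b+1}$ values of $i$. Hence
$$X\le16\sum_{b\le\log_4t}\ \sum_{I\text{ of level }b}\Delta_I.$$

Fix $b$ and $I$. Condition on all examples that are not of level $b$, and on the level-$b$ examples found before $I$. This determines the whole region scanned during $I$, because level-$b$ examples found during $I$ affect none of its sweeps. The level-$b$ examples in this previously unscanned region are still Poisson. Lemma 1 with $\gamma=2^{-b-8}$ gives
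$$\Delta_I\le2^{-b-8}\nu_I(\mathcal Z)+C2^b\big(d(b+1)+\xi_I\big),$$
where $\xi_I\ge0$ satisfies $\Pr[\xi_I>x]\le e^{-x}$ under this conditioning.

In particular, the conditional mean of $e^{\xi_I/2}$ is at most $2$. So, except with probability $e^{-r-b}$, the sum of $\xi_I$ over the $t/4^b$ epochs of level $b$ is at most $2t/4^b+2(r+b)$. At each level, $\sum_I\nu_I(\mathcal Z)=A$. Summing over $b$, we obtain with probability at least $1-2e^{-r}$ that
$$X\le A/8+C(dt+r\sqrt t).\tag{2}$$

*Step 2: accounting for the remaining area.* Let $T_j=(n_02^{-j},n_02^{-j+1}]$ for $1\le j\le J$. Call a scanned pair with time in $T_j$ *sparse* if at most $m$ markers had been found in $T_j$ before it was scanned. Let $Y$ be the sparse area. At most $(m+1)J$ markers are found at sparse pairs.

Fix $z$. Let $e^*$ be the minimum of $n_0$ and its final frontier, and suppose $e^*\ge2r$. Let $a^*$ be its anchor when $(z,e^*)$ was scanned. All of $\{z\}\times(0,a^*]$ is refuted.

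If $e^*>4a^*$, then some $T_j\subseteq(a^*,e^*]$ has length greater than $e^*/4$. When $(z,e^*)$ was scanned, at most $m$ markers were known in $T_j$. The same was true at all earlier moments, so all of $\{z\}\times T_j$ is sparse. Integrating over $z$ gives
$$A\le4X+4Y+2r.\tag{3}$$

*Step 3: counting markers.* Whether a pair is scanned, and whether it is sparse, is decided before it is inspected. The marker count $N$ in either kind of region therefore has compensator $B/16$, where $B$ is the region's area. The exponential supermartingales of a counting process give
$$\mathbb E\,2^Ne^{-B/16}\le1,\qquad \mathbb E\,2^{-N}e^{B/32}\le1.$$
By Markov's inequality, except with probability $2e^{-r}$,
$$N_*\le A/8+2r,\qquad Y\le64mJ+32r.$$
Together with (2) and (3), this yields
$$N_*\le C_0(dt+r\sqrt t)+64mJ\le mt/50.$$
The first inequality fixes $C_0$, which does not depend on $m$, $t$ or $n_0$.

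*Step 4: few markers imply a margin.* Let $(z,p)$ be a level-$0$ example with $p\le n_0$. Consider a record round for $z$ by the end of which this example has not been found, so that $e(z)<n_0$. There are two possibilities.

- The sweep stopped before $n_0$. It then found $m$ of the $N_*$ markers.
- The sweep reached $n_0$. It then passed $e(z)$ without scanning $z$ further, so $(a(z),e(z)]$ contains at least $m$ found markers. The anchor now moves past them.

Each possibility occurs at most $N_*/m$ times, so there are at most $t/25$ such rounds. The running maximum of $W(z)$ increases only at records, and by less than $1$ each time. From the round in which the example is found, every $g_s$ is correct on it. Thus $W_t(z)\le t/25$, and the number of errors on $z$ is at most $t/4+t/25<t/3$. ∎

**Proof of Theorem 1.** Put $k_1=160mt$ and $L=28k_1$. Fix a Borel linear order on $\mathcal Z$.

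*The mechanism.* Start with $\Phi_0=\emptyset$. For $i=1,\dots,3L$, find the next three examples with values outside $\Phi_{i-1}$. Obtain $\Phi_i$ by adding the values of the first two.

- **Case A: the input ends after only $q<3L$ complete triples.** Take the third entries of these triples that lie outside $\Phi_q$, and apply Hanneke's learner [8]. On $N$ independent realizable examples, this deterministic learner has error $O(r/N)$ with probability at least $1-e^{-r}$.
- **Case B: all $3L$ triples are complete.** Among the first $L$ triples, each one whose first two entries differ yields a bit, indicating which entry is larger. This is von Neumann's extractor. Run the boosters of colors $1,\dots,5$ on the entire input after the $L$-th triple, and take the majority of their outputs. When an example is first found by a booster, generate its tag from unused bits: three for the color, then bits up to the first $1$ for the type. If the bits run out, or more than $k_1$ tags are requested, stop with a default hypothesis.

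In both cases, overwrite the hypothesis to agree with the last set $\Phi_i$, resolving conflicts by a fixed rule. For realizable $D$, this almost surely does not increase the error.

The mechanism is a search rule, and hence an exact CCA. It credits at most $k=9L+k_1+1=O(dt+r\sqrt t)$ examples.

*Poisson input.* Let $n\ge2n_0$. First take the input to be the part up to time $n$ of a Poisson process with intensity $D\times\mathrm{Leb}$ on an infinite time axis. We show that the failure probability is $O(e^{-r})$.

Put $\rho_i=D(\mathcal Z\setminus\Phi_i)$. Collecting triple $i$ takes time $w_i/\rho_{i-1}$, where the $w_i$ are independent $\mathrm{Gamma}(3,1)$ variables. If the mechanism reaches a set with $\rho_i\le\alpha$, the overwriting alone guarantees success.

Consider Case A with $\rho_q>\alpha$. Then $\sum_{i\le q+1}w_i/\rho_{i-1}>n$. Since $\mathbb Ee^{\theta w_i}\le e^{6\theta}$ for $0\le\theta\le1/2$, the process
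$$\exp\sum_{i\le j}\frac{\alpha(w_i/2-3)}{\rho_{i-1}},$$
stopped once $\rho_j\le\alpha$, is a supermartingale. By the maximal inequality, outside an event of probability $e^{-\alpha n/4}$ we have $\sum_{i\le q+1}1/\rho_{i-1}\ge n/12$.

Condition on the times of the triples and on their first two entries. The third entries are independent, and the $i$-th lies outside $\Phi_q$ with probability $\rho_q/\rho_{i-1}$. The expected number retained is at least $\rho_qn/12-1$. By Chernoff's bound, at least $\rho_qn/50$ are retained, except with probability $e^{-c\alpha n}$. Given which entries are retained, they are independent draws from $D$ conditioned outside $\Phi_q$. Except with probability $e^{-r}$, the final error is therefore at most
$$\rho_q\cdot O\big(r/(\rho_qn)\big)\le\alpha.$$

For Case B we use two events, each of probability at least $1-e^{-cL}$.

First, $\sum_{i\le L}w_i\le\sum_{L<i\le3L}w_i$. Since $\rho_i$ is nonincreasing, in Case B this implies that the first $L$ triples end by time $n/2$.

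Second, at least $L/4=7k_1$ of the first $L$ triples either yield a bit or halve $\rho$. Indeed, each does so with conditional probability at least $1/2$: either the current conditional distribution has an atom of mass at least $1/2$, or two draws from it differ with probability at least $1/2$. Since $2^{-k_1}\le\alpha$, on this event either $\rho_L\le\alpha$ or there are at least $6k_1$ bits.

Now condition on the first $L$ triples, except for the order of the first two values in each, and suppose they end by time $n/2$. The bits are fair and independent. The remaining input is an independent Poisson process of duration at least $n_0$.

Consider the ideal run with unlimited fair bits and no bound on the number of tags, performed whether or not Case B occurs. Generating tags on demand has the same law as attaching them in advance. The examples successively found by one booster are its markers independently with probability $1/16$, and it finds at most $mt$ markers. So it finds at most $32mt$ examples, except with probability $e^{-cmt}$. A tag uses three bits plus a geometric number with mean two, so $k_1$ tags use at most $6k_1$ bits, except with probability $e^{-ck_1}$. Outside these events, a real run with $6k_1$ bits agrees with the ideal one.

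The five ideal boosters are independent and identically distributed, since they depend on different colors. Let $E_j$ be the error set of booster $j$ if the conclusion of Lemma 4 holds for it, and let $E_j=\emptyset$ otherwise. Lemma 2 applies with $N=n_0/32$. A majority of five errs only where three members err, so its error is $O(r/n_0)\le\alpha$ with probability $1-O(e^{-r})$. For large $C_0,C_1$, all the other exceptional probabilities above are also $O(e^{-r})$.

*Exactly $n$ examples.* Let $F_j$ be the failure probability on $j$ independent examples. Deleting $j\le n/(2k)$ uniformly random positions from a sample of size $n$ misses the credited set with probability at least $1/2$. The output is then unchanged, so $F_{n-j}\ge F_n/2$.

A Poisson variable of mean $n$ takes each integer value in $[n-\sqrt n,n]$ with probability at least $c/\sqrt n$. Since $k=O(r\log(1/\alpha))$ and $n\ge r/\alpha$, it follows that
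$$F_n\le C(1+k/\sqrt n)\,e^{-r}\le C\sqrt r\,e^{-r}.$$
Take $r=d+\lceil2\ln(C/\beta)\rceil$. As $t=O(\log(1/\alpha))$, both claimed bounds follow. ∎

### 4.2 Agnostic learning: nearly matching bounds

**Proof of Theorem 2, part 1.** Use Example 2 with $k=\lceil C(d\ln(2/\alpha)+\ln(2/\beta))/\alpha\rceil$. By the VC uniform convergence theorem, with probability at least $1-\beta/2$ all empirical errors are within $\alpha/4$ of the true errors.

Fix such a sample, and let $p$ be the best empirical accuracy in $\mathcal H$. Call $h\in\mathcal H$ *bad* if its empirical accuracy is below $p-\alpha/2$. It suffices to show that the output is bad with probability at most $\beta/2$. We may assume $p>\alpha/2$.

Draw $k$ examples from the empirical distribution, without conditioning. They are consistent with some member of $\mathcal H$ with probability at least $p^k$. Let $u$ be the probability that they are consistent with a bad member.

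We bound $u$ using a large ghost sample, following Devroye [13]. Draw $k'=\lceil8k/\alpha\rceil$ more examples. By Chebyshev's inequality, a bad hypothesis chosen from the first $k$ examples has accuracy at most $p-\alpha/4$ on all $k+k'$ with probability at least $1/2$.

Now condition on the combined multiset. A fixed labeling with such accuracy is correct on the first $k$ examples with probability at most $(p-\alpha/4)^k$. Sauer's lemma gives
$$\frac{u}{p^k}\le2\Big(\frac{e(k+k')}{d}\Big)^de^{-\alpha k/4}\le\frac\beta2.$$
This ratio bounds the probability of a bad output. ∎

**Proof of Theorem 2, part 2.** We use Assouad's method. Let $x_1,\dots,x_d$ be shattered. For $\sigma\in\{0,1\}^d$, let $D_\sigma$ choose $x_i$ uniformly and label it $\sigma_i$ with probability $1/2+4\alpha$.

The excess error of $h$ is $8\alpha$ times the fraction of indices with $h(x_i)\ne\sigma_i$. The expected fraction is therefore at most $1/8+\beta\le1/4$. Hence, on average over $\sigma$ and $i$, flipping $\sigma_i$ changes the output law by at least $1/2$ in total variation.

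Let $\sigma'$ be the flipped vector, and let $k_i$ count the credited examples at $x_i$. By Lemma 3, the change is at most $16\alpha(\mathbb E_\sigma k_i+\mathbb E_{\sigma'}k_i)$. If at most $k$ examples are ever credited, averaging gives $1/2\le32\alpha k/d$. ∎

### 4.3 Lower Bound: decision stumps

We show that the credited examples come close to the threshold in only a few coordinates, and that these usually miss the relevant one. The opening use of Ramsey's theorem follows the approach of Alon, Livni, Malliaris and Moran [14].

**Proof of Theorem 3.** Choose $\ell=O(k\log k)$ such that, with
$$K=30k\ell,\qquad N=3K(k+1),\qquad Q=N-k-1,$$
we have $2^\ell>(2N\ell+1)^k$. Let
$$G=\{x\in\{-N,\dots,N\}^K:\ \|x\|_2^2\ge KQ^2\}.$$
Every $x\in G$ satisfies $x_i^2\ge N^2-K(N^2-Q^2)\ge N^2/3$. In particular $|x_i|\ge2$.

Let $U$ consist of the examples $(x,1)$ with $x\in G$ negative in every coordinate, and the examples $(x,0)$ with $x\in G$ negative in at most $\ell$ coordinates. We identify an example with its point. Let $U_j\subseteq U$ be the part consistent with $\mathbf 1[x_j\le0]$.

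Define $\lambda$ by
$$(|U|+1)^k\big((k+3)\sqrt\lambda\big)^{1/2}=1/10,$$
and let $D_j(x)\propto\lambda^{-\|x\|^2}$ on $U_j$. By symmetry, the normalizing constant does not depend on $j$. Every point of $U_j$ has mass at least $\lambda^{N^2}/|U|=\exp(-O(k^9\log^4k))$, which exceeds $\alpha$. A successful hypothesis must therefore be correct on all of $U_j$.

Suppose a learner as in the theorem exists, with sample size $n$.

*Step 1: order invariance.* Consider the numbers $P_S(R=I,\ h(x)=y)$ for $|S|\le n$. The *order type* of $(S,x)$ records the labels in $S$ and, in each coordinate, all comparisons among its points. There are finitely many order types.

If a type uses $s_i$ values in coordinate $i$, then each subset of $\mathbb N$ of size $\sum_is_i$ determines a realization of it: use the first $s_1$ elements for coordinate $1$, the next $s_2$ for coordinate $2$, and so on. Color the subset by the above numbers, rounded to precision $\eta$.

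Ramsey's theorem gives an infinite set that is homogeneous for all types. Embed $K$ consecutive copies of $\{-N,\dots,N\}$ increasingly into it. Composing the learner with this embedding gives a learner for every $D_j$ whose numbers depend only on order type, up to $\eta$.

Let $\eta\to0$ along a convergent subsequence. From now on, $P$ denotes the limit. It is exactly order invariant, satisfies (1), and credits at most $k$ examples.

Say that a set $V\subseteq G$ *reaches* coordinate $i$ if some $x\in V$ has $|x_i|\le Q$.

**Claim 1.** If $V\subseteq U_j$ has size at most $k$ and reaches at least $\ell$ coordinates, then under $D_j^n$ the set of credited values equals $V$ with probability at most $((k+3)\sqrt\lambda)^{1/2}$.

The proof is in Appendix A. It perturbs $V$ in two opposite directions, both leading to much more frequent examples, and shows that the learner cannot prefer $V$ to both.

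Let $B$ be the set of coordinates reached by the credited examples. The claim and a union bound give $\Pr_{D_j}[|B|\ge\ell]\le1/10$ for every $j$.

*Step 2: the relevant coordinate is missed.* The distributions $D_j$ and $D_{j'}$ agree on $U_j\cap U_{j'}$. Each example of $U$ lies outside $U_{j'}$ for at most $\ell$ values of $j'$. So, by Lemma 3, the laws of $B$ under $D_j$ and $D_{j'}$ have distance at most $2k\ell/K$ on average over independent uniform $j,j'$. Consequently,
$$\mathbb E_j\Pr_{D_j}[j\in B,\ |B|<\ell]\le\frac{\ell}{K}+\frac{2k\ell}K\le\frac1{10}.$$
Hence there is a $j$ for which, with probability at least $4/5$, both $|B|<\ell$ and $j\notin B$.

*Step 3: two indistinguishable points.* Fix a sample $S$ and a credited set $I$ with these two properties. Let $x$ and $x'$ both equal $-N$ on $B$. Outside $B$, let $x$ equal $-Q$ and $x'$ equal $Q$. Then $(x,1)$ and $(x',0)$ belong to $U_j$, and $(S|I,x)$ has the same order type as $(S|I,x')$.

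By (1) with $T=I$,
$$P_S(R=I,\ h(x)=1)=P_S(R=I,\ h(x')=1).$$
Therefore
$$\min\{P_S(R=I,\ h(x)=1),\ P_S(R=I,\ h(x')=0)\}\le\tfrac12P_S(R=I).$$
For each of the learners converging to $P$, the corresponding minimum bounds the probability of crediting $I$ and succeeding. Summing over $S$ and $I$, their success probabilities under $D_j$ have limit superior at most $\frac15+\frac12\cdot\frac45<\frac23$. This is a contradiction. ∎

## 5 Conclusion

Exact attribution is compatible with the optimal sample complexity in both realizable and agnostic learning, while crediting a vanishing fraction of the sample as $\alpha\to0$. Noise changes the required number of credits from logarithmic to nearly linear in $1/\alpha$. Two gaps remain in our bounds: the exponent of the logarithm between Theorems 1 and 3, and the factor $\log(1/\alpha)$ in Theorem 2. Our lower bounds concern $\varepsilon=\delta=0$ only.

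## A Supplementary Proofs

**Proof of Lemma 1.** The claim is trivial if $\nu(\mathcal Z)\le8(x+1)$. Otherwise, $\Pi$ has at least $\nu(\mathcal Z)/2$ points, except with probability $e^{-x-1}$. Condition on their number. The $\epsilon$-net theorem [15] shows that, except with probability $e^{-x-1}$, every consistent $h$ satisfies
$$\nu(\mathrm{err}(h))\le C\big(d\ln(2+\nu(\mathcal Z)/d)+x\big).$$
Now use $C\ln(2+y)\le\gamma y+O(\ln(1/\gamma))$. ∎

**Proof of Lemma 2.** All norms are taken with respect to $D$ or its powers. We first show that, for each fixed $g\ge0$ and each $x\ge d$, with probability at least $1-e^{-x}$,
$$\int_Eg\,dD\le\kappa\|g\|_2,\qquad\text{where }\kappa=C\sqrt{x/N}.\tag{4}$$

Normalize $\|g\|_2=1$. If $x\ge N/16$, then (4) follows from Cauchy–Schwarz. Otherwise, $\Pi$ has at least $N/2$ points except with probability $e^{-x-1}$, and we condition on their number.

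The part of $g$ on $\{g>\sqrt{N/x}\}$ has integral at most $\sqrt{x/N}$. Let $g'$ be the remaining part. Let $\phi$ be the $6$-Lipschitz ramp that is $0$ below $1/3$ and $1$ above $1/2$. By the hypothesis on $E$,
$$\int_Eg'\,dD\le\Delta:=\sup_f\int g'\,\phi(f)\,d(D-\widehat D).$$
Here $\widehat D$ is the empirical distribution of $\Pi$, and $f$ ranges over averages of error indicators.

We use standard empirical process bounds [16]. By symmetrization, contraction and convexity, $\mathbb E\Delta$ is at most a constant times the Rademacher average of $\{g'\mathbf 1_{\mathrm{err}(h)}:h\in\mathcal H\}$. Apply Haussler's packing bound to the measure proportional to $g'^2\widehat D$. It shows that this class has $L^2(\widehat D)$ covers of radius $u\|g'\|_{L^2(\widehat D)}$ and size $(C/u)^{2d}$. Dudley's integral then gives $\mathbb E\Delta\le C\sqrt{d/N}$.

The functions $g'\phi(f)$ have second moment at most $1$ and are bounded by $\sqrt{N/x}$. By Talagrand's inequality, except with probability $e^{-x-1}$,
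$$\Delta\le2\,\mathbb E\Delta+C\big(\sqrt{x/N}+\sqrt{N/x}\cdot x/N\big).$$
This proves (4).

Next we pass to $r$-tuples. Given a bounded $G_r\ge0$ on $\mathcal Z^r$, define recursively, for $z\in\mathcal Z^{j-1}$,
$$G_{j-1}(z)=\min\{\|G_j(z,\cdot)\|_1,\ \kappa\|G_j(z,\cdot)\|_2\}.$$
Then $\|G_{j-1}\|_1\le\|G_j\|_1$ and $\|G_{j-1}\|_2\le\kappa\|G_j\|_2$.

For each fixed $z$, the integral $\int_EG_j(z,\cdot)$ is always at most $\|G_j(z,\cdot)\|_1$. By (4), it exceeds $G_{j-1}(z)$ with probability at most $e^{-x}$. Integrating the exceptional contribution over all of $\mathcal Z^{j-1}$ gives
$$\mathbb E\int_{E^j}G_j\le\mathbb E\int_{E^{j-1}}G_{j-1}+e^{-x}\|G_j\|_1.$$
Write $p(z)=\Pr[z\in E^r]$ for $z\in\mathcal Z^r$. Iterating, we obtain
$$\int G_r\,p\;dD^r\le\kappa^r\|G_r\|_2+re^{-x}\|G_r\|_1.$$

For $u\in(0,1)$, take $G_r=\mathbf 1[p>u]$ and $x=2r+\ln(1/u)$. Then $re^{-x}\le u/2$, so $D^r(p>u)\le4\kappa^{2r}/u^2$. It follows that
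$$\mathbb E\,D(E_1\cap E_2\cap E_3)^r=\int p^3\,dD^r\le12\Big(\frac CN\Big)^r\int_0^1\big(2r+\ln(1/u)\big)^r\,du\le12\Big(\frac{3Cr}N\Big)^r.$$
The last step uses Minkowski's inequality and $\int_0^1\ln^r(1/u)\,du=r!\le r^r$. Markov's inequality completes the proof. ∎

**Proof of Claim 1.** Write $D=D_j$.

*Two perturbations.* Choose $\ell$ reached coordinates. For each such coordinate $i$, choose a sign $s_i$ such that some $x\in V$ has $0<s_ix_i\le Q$. Also choose $c_i\in\{Q+1,\dots,N\}$ such that no $x\in V$ has $s_ix_i=c_i$. This is possible because there are $k+1$ candidates.

For $x\in V$, let $A(x)$ be the set of chosen coordinates with $0<s_ix_i<c_i$. The map
$$u\mapsto\Big(\sum_{i\in A(x)}x_iu_i\Big)_{x\in V}$$
takes at most $(2N\ell+1)^k<2^\ell$ values on $\{0,1\}^\ell$. So some nonzero $v\in\{0,\pm1\}^\ell$ satisfies $\sum_{i\in A(x)}x_iv_i=0$ for all $x\in V$.

Obtain $x^\pm$ from $x$ by adding $\pm v_i$ in each coordinate $i\in A(x)$. Signs are preserved, absolute values remain at most $N$, and
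$$\|x^\pm\|^2=\|x\|^2+\|x^+-x\|^2.$$
Thus $x^\pm\in U_j$, with the same label as $x$. The set $W=\{x\in V:x^+\ne x\}$ is nonempty, and
$$D(x)\le\lambda D(x^\pm)\qquad\text{for }x\in W.\tag{5}$$

In each chosen coordinate $i$, add $v_i$ to the values $y$ with $0<s_iy\le c_i$, and fix all other values. By the choice of $c_i$, this is strictly increasing on the values that occur in $V\cup\{x^-:x\in V\}$. The resulting coordinatewise map $\psi$ sends $x^-$ to $x$ and $x$ to $x^+$.

In particular, both maps $x\mapsto x^\pm$ are injective. Moreover, $x^\pm\notin V$ for $x\in W$. Indeed, $x^\pm=y\in V$ would give $y^\mp=x$, and hence $\|x\|\ge\|y\|>\|x\|$.

*A coupling.* We couple $S,S'\sim D^n$, independently across positions. With probability $D(x)$ for each $x\in V\setminus W$, both samples receive $x$. Call such a position *shared*.

Otherwise we use the following coupling of two copies of $D'$, the distribution $D$ conditioned outside $V\setminus W$. For each $x\in W$, give mass $D'(x)$ to each of the pairs $(x,x^-)$ and $(x^+,x)$. Couple the two remaining marginal masses independently. By (5), this is well defined, and $w:=D'(W)\le\lambda$.

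For every $x\in V$, the coupling satisfies
$$S_i=x\ \Rightarrow\ S'_i=x^-,\qquad S'_i=x\ \Rightarrow\ S_i=x^+.$$
It also satisfies $\Pr[S'_i\in W\mid S]\le\lambda$.

Let $f(S)$ be the probability that the set of credited values on $S$ is $V$. Suppose the values of $S$ on $I$ form $V$, and the values of $S'$ on $I'$ form $V$. On $T=I\cup I'$ we have $S=\psi(S')$, so the credited positions have the same law on $S|T$ and $S'|T$. By (1),
$$P_S(R=I)\,P_{S'}(R=I')=P_S(R=I')\,P_{S'}(R=I).$$
Sum over all such $I$ and $I'$. Every $I'$ contains a position with $S'_i\in W$, so
$$\mathbb E f(S)f(S')\le\mathbb E\,P_S(\exists i\in R:\ S'_i\in W)\le k\lambda.\tag{6}$$

*The unshared positions are nearly independent.* Let $a,b$ have mean $0$ and variance $1$ under $D'$. Their correlation under the coupling is
$$\sum_{x\in W}D'(x)\big(a(x)b(x^-)+a(x^+)b(x)\big)+\frac{\Sigma_a\Sigma_b}{1-2w},$$
where
$$\Sigma_a=\sum_{x\in W}D'(x)\big(a(x)+a(x^+)\big),\qquad \Sigma_b=\sum_{x\in W}D'(x)\big(b(x)+b(x^-)\big).$$
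By Cauchy–Schwarz and (5), each of these three sums has absolute value at most $2\sqrt\lambda$. The correlation therefore has absolute value at most $2\sqrt\lambda+8\lambda\le3\sqrt\lambda$.

Witsenhausen's theorem [17] states that the maximal correlation between the two sides of a sequence of independent pairs equals the largest maximal correlation of a single pair. Condition on the shared positions and their values. Then $f(S)$ and $f(S')$ have equal conditional means and conditional covariance at least $-3\sqrt\lambda$. Jensen's inequality and (6) give
$$(\mathbb Ef(S))^2\le k\lambda+3\sqrt\lambda\le(k+3)\sqrt\lambda.\qquad∎$$
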